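# Uniqueness and error estimates for optimal control of incompressible flows with group sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient force changes the pressure of an incompressible fluid but not its velocity. In velocity tracking without a Tikhonov term, the optimal velocity therefore need not determine the optimal control. We show that group sparsity removes this ambiguity, whatever the size of the singular set. For the stationary Stokes system with pointwise bounded controls, the optimal control is unique for every target in $L^2$. For targets in $W^{2,6}$, the objective grows quadratically in the $H^{-3}$-norm of the control. Regularization with parameter $\alpha$ then gives $L^2$-errors of order $\alpha^{1/6}$ for the pressure and of order $\alpha^{s/6}$ for an optimal control in $H^s$, $0<s\le3$. These exponents are optimal in the worst case. The estimates extend to nonsingular solutions of the stationary Navier–Stokes problem at which the objective grows quadratically in the velocity. Under the same growth condition, the control estimates extend to strong solutions of the evolutionary problem with regular solenoidal no-slip targets. Finally, for the stationary Stokes system with targets in $W^{3,6}$, the solenoidal part of the regularized control always converges in $L^2$ at an algebraic rate, whereas the full control may not.

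*Mathematics Subject Classification.* 49K20, 49K40, 49M25, 76D55.

*Keywords and phrases.* Group sparsity, Navier–Stokes equations, singular controls, uniqueness, regularization error estimates.

## 1. Introduction

This paper is concerned with the velocity tracking problem

$$
\begin{aligned}
\text{Minimize}\quad & J_\alpha(y,u):=\int_\Omega\Big\{\frac12|y-y_d|^2+\frac\alpha2|u|^2+\beta|u|\Big\}\,dx\\
\text{such that}\quad & -\Delta y+R\,(y\cdot\nabla)y+\nabla p=u,\quad \operatorname{div}y=0\quad\text{in }\Omega,\\
& y=0\quad\text{on }\partial\Omega,\\
\text{and}\quad & |u|\le u_b\quad\text{a.e. in }\Omega.
\end{aligned}\tag{$\mathbf P_\alpha$}
$$

The constants $\beta,u_b>0$ are fixed, $\alpha\ge0$ is a regularization parameter, and $R\ge0$ is the Reynolds number. The value $R=0$ gives the Stokes system. Both the cost and the constraint use the *Euclidean* norm $|\cdot|$, so that all components of the force are switched off together. Sparse controls for PDEs were introduced in [20], and a grouped variant appears in [13].

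Schneider and Wachsmuth [17] derived regularization and discretization error estimates for this cost in the case of linear ODEs. They proposed the evolutionary Navier–Stokes equations as the next problem, because the Euclidean norm does not depend on the coordinate system. Like those of [6, 21], their estimates rest on a condition for the switching function $\sigma$, namely

$$\operatorname{meas}\{\,||\sigma|-\beta|\le\varepsilon\,\}\le C\varepsilon^\kappa.\tag{1.1}$$

It forces the *singular set* $\{|\sigma|=\beta\}$ to have measure zero.

Without (1.1), flow control meets a specific obstacle: the forces $u$ and $u+\nabla q$ produce the same velocity. Estimates for optimal velocities, such as those in [2, 3], do not by themselves control the gradient part of the force or the pressure. Stability of the controls is obtained in [8] from a growth condition that implies a bang-bang structure. See also [11] for the unregularized stationary problem and [16] for the role of gradient forces in discretizations. With the coordinate-wise $L^1$-cost, the obstacle cannot be overcome, since a smooth target may have an infinite-dimensional set of optimal controls (Example 7.1).

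We prove that the Euclidean cost behaves differently. None of the following results uses (1.1).

- **Uniqueness.** A nonsingular optimal velocity of $(\mathbf P_0)$ determines the control and the pressure. For $R=0$, the solution is unique for every $y_d\in L^2$ (Theorem 3.4).
- **Growth and error estimates.** Let $y_d\in W^{2,6}$. At a nonsingular solution, quadratic growth in the velocity implies
$$J_0(y,u)-J_0(y^*,u^*)\ge c\,\big(\|u-u^*\|_{H^{-3}}^2+\|p-p^*\|_{L^2}^6\big).$$
This yields the regularization error $\alpha^{1/6}$ for the pressure, and $\alpha^{s/6}$ for the control if $u^*\in H^s$, $0<s\le3$ (Theorems 4.5 and 4.6). For $R=0$, nonsingularity and velocity growth are automatic, $c$ depends only on $\Omega$, $\beta$, $u_b$ and a bound for the target, and the exponents are optimal in the worst case.
- **Strong convergence without regularity of the control.** For $R=0$ and $y_d\in W^{3,6}$, the solenoidal part of the regularized control converges in $L^2$ with an exponent depending only on the dimension (Theorem 4.7). The corresponding statement for the full control is false (Proposition 7.2).
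- **The evolutionary problem.** The growth and regularization estimates for the control carry over to the problem proposed in [17], in two and three dimensions. Here we assume a strong optimal velocity, a regular solenoidal no-slip target, and quadratic growth in the velocity (Theorem 6.1).

The central argument is geometric. The switching function is solenoidal, and we deduce that one can leave the singular set from each of its points along a path orthogonal to $\sigma$. The missing part of the control is recovered by integration along such paths.

For a fixed velocity, the optimal pressure minimizes a functional $\int|F+\nabla p|$ under a pointwise bound. The closest earlier uniqueness and stability results that we know concern such functionals with given $F$ and without the bound: transport densities [10] and $p$-area minimizers [5, 15]. Our proofs use the renormalization technique of [7], the relation between non-trapping and solvability known for a single vector field ([9], Sect. 6.4), and the idea of mean porosity [14].

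Section 2 fixes the setting, and Section 3 treats optimality conditions and uniqueness. The stability results are proved in Section 4 and applied to a discretization in Section 5. Section 6 covers the evolutionary problem, and Section 7 contains the examples.

## 2. Notation and standing assumptions

### 2.1. Notation

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, and set $V:=\{y\in H_0^1(\Omega)^d:\operatorname{div}y=0\}$. Controls and elements of $V$ are extended by zero to $\mathbb R^d$. The norm of $H^s(\mathbb R^d)$ is denoted by $\|\cdot\|_s$. Hölder's inequality in the Fourier variable gives

$$\|v\|_{-s}\le\|v\|_{-3}^{s/3}\,\|v\|^{1-s/3},\qquad 0\le s\le3.\tag{2.1}$$

The orthogonal projection of $L^2(\mathbb R^d)^d$ onto the solenoidal fields is $\mathbb P$.

The letter $M$ always stands for a constant skew-symmetric $d\times d$ matrix. For $a\ne0$, the vectors $Ma$ fill the hyperplane $a^\perp$. A field $w$ is curl-free if and only if $\operatorname{div}(Mw)=0$ for all $M$.

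The constant hidden in $\lesssim$ is independent of $\alpha$, of the perturbation, of the mesh size, and of the feasible pair that is compared with the solution. In Section 4 with $R=0$, it depends only on $\Omega$, $\beta$, $u_b$ and a bound for $y_d$ in the required Sobolev space.

### 2.2. Standing assumptions

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain with smooth boundary. We assume $y_d\in L^2(\Omega)^d$ in Section 3 and $y_d\in W^{2,6}(\Omega)^d$ in Sections 4 and 5. Pressures have mean value zero.

The solution of the Stokes system with force $f$ satisfies

$$\|y\|_{W^{k+2,q}}+\|p\|_{W^{k+1,q}}\lesssim\|f\|_{W^{k,q}},\qquad k\ge0,\quad 1<q<\infty,\tag{2.2}$$

and the analogous estimate holds in Hölder spaces ([12], Chap. IV).

A pair $(y,u)$ is *feasible* if $|u|\le u_b$ and $y\in V$ is a weak solution of the state equation. By the energy estimate and (2.2), the feasible velocities are bounded in $W^{2,6}$. A feasible velocity is *nonsingular* if the state equation linearized at it defines an isomorphism $V\to V^*$. This always holds for $R=0$.

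## 3. Optimality conditions and uniqueness

**Theorem 3.1.** *Problem $(\mathbf P_\alpha)$ has a solution. Let $(y,u)$ be a solution with nonsingular velocity, and define the switching function $\sigma\in V$ by*

$$-\Delta\sigma-R\,(D\sigma+D\sigma^\top)\,y+\nabla\pi=y-y_d.\tag{3.1}$$

*For a.a. $x$, the vector $u(x)$ minimizes $\sigma(x)\cdot a+\beta|a|+\frac\alpha2|a|^2$ over $|a|\le u_b$. Thus $u=0$ where $|\sigma|<\beta$, and elsewhere $u=|u|\,n$ with $n:=-\sigma/|\sigma|$. If $\alpha=0$, then $|u|=u_b$ where $|\sigma|>\beta$. If $\alpha>0$, then*

$$|u|=\operatorname{Proj}_{[0,u_b]}\Big(\frac{|\sigma|-\beta}{\alpha}\Big).\tag{3.2}$$

*For $y_d\in W^{2,6}$ we have $\sigma\in W^{4,6}(\Omega)^d\subset C^3(\bar\Omega)^d$.*

*Proof.* Existence follows from weak compactness of the controls and compactness of the velocities. Near a nonsingular solution, the implicit function theorem makes the velocity a smooth function of the control, and the derivative of the tracking term is $\sigma$. The first-order condition is the stated minimum principle. The formulas for $u$ follow from it as in ([17], Lems. 3.7 and 3.8). Repeated use of (2.2) in (3.1) gives the regularity. □

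From now on, $(y^*,u^*)$ is a solution of $(\mathbf P_0)$ with nonsingular velocity, pressure $p^*$ and switching function $\sigma^*$. For a feasible pair $(y,u)$ we set

$$\mathcal E:=J_0(y,u)-J_0(y^*,u^*),\qquad \mathcal D(u):=\int_\Omega\big\{\sigma^*\cdot(u-u^*)+\beta|u|-\beta|u^*|\big\}\,dx\ge0.$$

**Lemma 3.2.** *With $z:=y-y^*$, every feasible pair satisfies*

$$\mathcal E=\mathcal D(u)+\frac12\|z\|^2+R\int_\Omega z^\top D\sigma^*z\,dx.\tag{3.3}$$

*Proof.* Test the difference of the state equations with $\sigma^*$ and test (3.1) with $z$. This gives $(y^*-y_d,z)=(\sigma^*,u-u^*)+R\int z^\top D\sigma^*z$. Now expand the tracking term. □

Uniqueness rests on the following fact.

**Lemma 3.3.** *Let $\sigma\in V$ and $\phi\in L^\infty(\Omega)$. If $\phi\sigma$ is curl-free in $\Omega$, then $\phi\sigma=0$.*

*Proof.* For $X:=M\sigma$ we have $\operatorname{div}(\phi X)=0$ in $\Omega$. By Hardy's inequality, $|X|/\operatorname{dist}(\cdot,\partial\Omega)$ is integrable. Cutting off test functions near $\partial\Omega$ therefore shows that the equation holds in $\mathbb R^d$.

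Let $\phi_\varepsilon$ be a mollification of $\phi$. The commutator lemma ([7], Lem. II.1) shows, for $X\in W^{1,1}_{\rm loc}$ and bounded $\phi$ with $\operatorname{div}(\phi X)=0$, that $\operatorname{div}(\phi_\varepsilon X)\to0$ in $L^1_{\rm loc}$. Since

$$\operatorname{div}(|\phi_\varepsilon|X)=\operatorname{sign}(\phi_\varepsilon)\operatorname{div}(\phi_\varepsilon X),$$

we obtain $\operatorname{div}(|\phi|X)=0$. As $M$ is arbitrary, $|\phi|\sigma$ is curl-free in $\mathbb R^d$. Hence it is orthogonal to the solenoidal field $\sigma$, that is, $\int|\phi||\sigma|^2=0$. □

**Theorem 3.4.** *Two solutions of $(\mathbf P_0)$ with the same nonsingular velocity have the same control and the same pressure. For $R=0$, problem $(\mathbf P_0)$ has exactly one solution.*

*Proof.* The two solutions share the switching function $\sigma$. Theorem 3.1 gives $u_1-u_2=\phi\sigma$ with $|\phi|\le u_b/\beta$, and the state equation gives $u_1-u_2=\nabla(p_1-p_2)$. So Lemma 3.3 applies. For $R=0$, the problem is convex and the tracking term is strictly convex in $y$, so the optimal velocity is unique. □

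## 4. Stability of the solution

### 4.1. Geometry of the singular set

For $\sigma\in V\cap C^1(\bar\Omega)^d$ and $0\le\varepsilon<\beta$, define the compact subsets of $\Omega$

$$\Sigma_\varepsilon(\sigma):=\{\,||\sigma|-\beta|\le\varepsilon\,\},\qquad \Sigma(\sigma):=\Sigma_0(\sigma).$$

The zero extension of $\sigma$ is Lipschitz and solenoidal. The time-one map $\Phi_M$ of the equation $\dot x=M\sigma(x)$ is thus a $C^1$-diffeomorphism of $\Omega$, and $t\mapsto\Phi_{tM}$ is the flow. Let $\mathcal G(\sigma)$ be the group of all finite compositions of such maps. Its elements move points along paths orthogonal to $\sigma$.

**Lemma 4.1.** *For every $x\in\Sigma(\sigma)$ there is $\Phi\in\mathcal G(\sigma)$ with $\Phi(x)\notin\Sigma(\sigma)$.*

*Proof.* Otherwise the closure of the orbit of $x$ is a nonempty compact invariant subset of $\Sigma(\sigma)$. By Zorn's lemma, it contains a minimal set $K$ with these properties.

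Let $x_0$ maximize $|x|$ over $K$. For every $M$, the $C^2$-function $t\mapsto\frac12|\Phi_{tM}(x_0)|^2$ is maximal at $t=0$. The first derivative gives $x_0\cdot M\sigma(x_0)=0$ for all $M$, so $x_0=\lambda\sigma(x_0)$ for some $\lambda\in\mathbb R$. With $\xi:=M\sigma(x_0)$, the second derivative gives

$$0\ge|\xi|^2+x_0\cdot M\,D\sigma(x_0)\,\xi=|\xi|^2-\lambda\,\xi\cdot D\sigma(x_0)\,\xi.$$

Sum this over an orthonormal basis $\xi_i=M_i\sigma(x_0)$ of $\sigma(x_0)^\perp$. With $e:=\sigma(x_0)/\beta$, we find

$$d-1\le\lambda\,\big(\operatorname{div}\sigma(x_0)-e\cdot D\sigma(x_0)\,e\big)=-\lambda\,e\cdot\nabla|\sigma|(x_0).$$

Hence $\nabla|\sigma|(x_0)\neq0$, and $\Sigma(\sigma)$ is a $C^1$-hypersurface near $x_0$. The map

$$(t_1,\dots,t_{d-1})\mapsto\Phi_{t_1M_1+\dots+t_{d-1}M_{d-1}}(x_0)$$

has rank $d-1$ at the origin and takes values in $K\subset\Sigma(\sigma)$. By the inverse function theorem, $K$ coincides with $\Sigma(\sigma)$ near $x_0$.

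Consider the points of $K$ near which $K$ is not an embedded $C^1$-hypersurface. They form a compact invariant set that does not contain $x_0$. By minimality, this set is empty. Thus $K$ is a compact $C^1$-hypersurface without boundary, and its tangent spaces are $\sigma^\perp$.

By the Jordan–Brouwer theorem, a connected component of $K$ bounds a bounded open set. On this component, the normal component of $\sigma$ is continuous with modulus $\beta$, and therefore constant. So the flux of $\sigma$ is not zero, which contradicts the divergence theorem. □

The lemma allows us to prescribe the $\sigma$-component of a solenoidal field near the singular set, at the cost of one derivative.

**Proposition 4.2.** *For every $L>0$ there are $\varepsilon\in(0,\beta/2)$ and $C>0$, depending only on $\Omega$, $\beta$ and $L$, with the following property. Let $\sigma\in V$ satisfy $\|\sigma\|_{C^3(\bar\Omega)}\le L$, and let $g\in H^3(\Omega)$. Then there is a compactly supported $\zeta\in V\cap H^2(\Omega)^d$ with*

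$$\sigma\cdot\zeta=g\quad\text{on }\Sigma_\varepsilon(\sigma),\qquad\|\zeta\|_{H^2}\le C\|g\|_{H^3}.$$

*Proof.* *Step 1.* For compactly supported $f\in H^3(\Omega)$, set

$$Z_Mf:=M\,\nabla\int_0^1f\circ\Phi_{tM}\,dt.$$

This field has compact support, and it is solenoidal because $M$ is skew-symmetric. From $M\sigma\cdot\nabla(f\circ\Phi_{tM})=\partial_t(f\circ\Phi_{tM})$ we get $\sigma\cdot Z_Mf=f-f\circ\Phi_M$.

For $\Phi=\Phi_{M_1}\circ\dots\circ\Phi_{M_k}$, put $f_0:=f$, $f_j:=f_{j-1}\circ\Phi_{M_j}$ and $Z_\Phi f:=\sum_{j=1}^kZ_{M_j}f_{j-1}$. Then

$$\sigma\cdot Z_\Phi f=f-f\circ\Phi.\tag{4.1}$$

The flows and their inverses are bounded in $C^3$ in terms of $L$ and the matrices. Hence $Z_\Phi$ is bounded from $H^3$ to $H^2$ in the same terms.

*Step 2.* Fix $\bar\sigma\in V\cap C^1(\bar\Omega)^d$. By Lemma 4.1, every point of $\Sigma(\bar\sigma)$ is the center of a closed ball $B\subset\Omega$ with $\Phi^{-1}(B)\cap\Sigma(\bar\sigma)=\emptyset$ for some $\Phi\in\mathcal G(\bar\sigma)$. By compactness, there are finitely many $\chi_i\in C_c^\infty(\Omega)$ and $\Phi_i\in\mathcal G(\bar\sigma)$, and a number $\varepsilon\in(0,\beta/2)$, such that

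$$\sum_i\chi_i=1\ \text{ on }\Sigma_{2\varepsilon}(\bar\sigma),\qquad\Phi_i(\Sigma_{2\varepsilon}(\bar\sigma))\cap\operatorname{supp}\chi_i=\emptyset.$$

If $\sigma$ is uniformly close to $\bar\sigma$, then $\Sigma_\varepsilon(\sigma)\subset\Sigma_{2\varepsilon}(\bar\sigma)$. By Gronwall's lemma, the second property persists when the maps $\Phi_i$ are formed from $\sigma$ with the same matrices. By (4.1), the field

$$\zeta:=\sum_iZ_{\Phi_i}(\chi_ig)\tag{4.2}$$

then satisfies $\sigma\cdot\zeta=g$ on $\Sigma_\varepsilon(\sigma)$.

*Step 3.* The fields $\sigma\in V$ with $\|\sigma\|_{C^3}\le L$ form a precompact subset of $V\cap C^1(\bar\Omega)^d$. Finitely many neighborhoods from Step 2 cover this set, which gives uniform constants. □

### 4.2. Growth condition

The next inequality needs no second-order information.

**Lemma 4.3.** *Every feasible pair satisfies*

$$\|u-u^*\|_{-3}^2\lesssim\mathcal D(u)+\|y-y^*\|^2.\tag{4.3}$$

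*Proof.* Write $\sigma:=\sigma^*$, $v:=u-u^*$ and $z:=y-y^*$, and take $\varepsilon$ from Proposition 4.2. By Theorem 3.1, the integrand of $\mathcal D(u)$ is the sum of three nonnegative terms,

$$b=\big(|\sigma||u|+\sigma\cdot u\big)+(\beta-|\sigma|)_+\,|u|+(|\sigma|-\beta)_+\,(u_b-|u|).$$

Where $|\sigma|\ge\beta/2$, the first term gives

$$\big|u-|u|n\big|^2=2|u|\,(|u|-n\cdot u)\le\frac{4u_b}{\beta}\,b.$$

Where $|\sigma|<\beta-\varepsilon$, we have $|v|^2=|u|^2\le u_bb/\varepsilon$. Where $|\sigma|>\beta+\varepsilon$, we have $|v|\le|u-|u|n|+(u_b-|u|)$ and $(u_b-|u|)^2\le u_bb/\varepsilon$.

Define $r:=u-|u|n$ on $\Sigma_\varepsilon(\sigma)$ and $r:=v$ elsewhere. Then $\|r\|^2\lesssim\mathcal D(u)$. Moreover, $v-r$ is parallel to $\sigma$ and vanishes outside $\Sigma_\varepsilon(\sigma)$.

Given $\varphi\in H^3(\mathbb R^d)^d$, apply Proposition 4.2 with $g:=\sigma\cdot\varphi$. Then $(v-r)\cdot(\varphi-\zeta)=0$, and hence

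$$(v,\varphi)=(v,\zeta)+(r,\varphi-\zeta).$$

Since $\zeta$ is solenoidal, the state equations give

$$(v,\zeta)=-(z,\Delta\zeta)-R\,(y\otimes y-y^*\otimes y^*,D\zeta).\tag{4.4}$$

Feasible velocities are uniformly bounded, so $|(v,\varphi)|\lesssim(\|z\|+\|r\|)\,\|\varphi\|_3$. □

For $R>0$ the problem is not convex, and we need a growth condition in the velocity.

**Assumption 4.4.** The velocity $y^*$ is nonsingular, and there is $\gamma>0$ with $\mathcal E\ge\gamma\|y-y^*\|^2$ for all feasible pairs.

By (3.3), this holds with $\gamma=1/2$ for $R=0$. It also holds at a nonsingular solution with $R\|D\sigma^*\|_{L^\infty}<1/2$. Its local version is the usual conclusion of second-order sufficient conditions without a Tikhonov term [1, 2].

Moreover, every nonsingular solution satisfies the assumption after an arbitrarily small change of the data. Indeed, replace $(y_d,\beta)$ by $((1-t)y_d+ty^*,(1-t)\beta)$ with $0<t<1$. Up to a constant, the objective becomes $(1-t)J_0+\frac t2\|y-y^*\|^2$.

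**Theorem 4.5.** *Under Assumption 4.4, every feasible pair $(y,u)$ and its pressure $p$ satisfy*

$$\|y-y^*\|^2+\|u-u^*\|_{-3}^2+\|p-p^*\|^6\lesssim J_0(y,u)-J_0(y^*,u^*).$$

*Proof.* Let $z:=y-y^*$ and $v:=u-u^*$. By (3.3) and Assumption 4.4, we have $\mathcal D(u)+\|z\|^2\lesssim\mathcal E$. Lemma 4.3 then bounds the first two terms.

For the third term, Nečas' inequality $\|p-p^*\|\lesssim\|\nabla(p-p^*)\|_{H^{-1}(\Omega)}$ and the state equations yield

$$\|p-p^*\|\lesssim\|v\|_{-1}+\|z\|_{H^1}\lesssim\|v\|_{-3}^{1/3}+\|z\|^{1/2}\lesssim\mathcal E^{1/6}.$$

Here we used (2.1) and the boundedness of $\|v\|$ and $\|z\|_{H^2}$. □

### 4.3. Perturbations and regularization

We pass from growth to rates in the way familiar from conditional stability estimates for inverse problems [4].

**Theorem 4.6.** *Let Assumption 4.4 hold, let $\alpha,\delta\ge0$, and let $u^*\in H^s(\mathbb R^d)^d$ for some $s\in[0,3]$. Let $(y,u)$ solve $(\mathbf P_\alpha)$ for a target $\tilde y_d\in L^2$ with $\|\tilde y_d-y_d\|\le\delta$. More generally, let $(y,u)$ be any feasible pair with*

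$$J_\alpha(y,u)\le J_\alpha(y^*,u^*)+\delta\|y-y^*\|+\delta^2.\tag{4.5}$$

*Then*

$$\|y-y^*\|+\|u-u^*\|_{-3}+\sqrt\alpha\,\|u-u^*\|+\|p-p^*\|^3\lesssim\delta+\alpha^{(3+s)/6}\,\|u^*\|_s.\tag{4.6}$$

*Proof.* Let $z:=y-y^*$ and $v:=u-u^*$. Changing the target alters $J_\alpha(y,u)-J_\alpha(y^*,u^*)$ by $(y_d-\tilde y_d,z)$. So solutions of the perturbed problem satisfy (4.5).

Put $X^2:=\mathcal E+\alpha\|v\|^2$. From (4.5), (2.1) and Theorem 4.5 we obtain

$$
\begin{aligned}
\tfrac12X^2&\le\delta\|z\|+\delta^2+\alpha\,\|u^*\|_s\,\|v\|_{-3}^{s/3}\,\|v\|^{1-s/3}\\
&\lesssim\delta^2+\big(\delta+\alpha^{(3+s)/6}\|u^*\|_s\big)X.
\end{aligned}
$$

Hence $X$ is bounded by the right-hand side of (4.6). Another application of Theorem 4.5 completes the proof. □

The choice $s=0$ is always possible. For solutions $(y_\alpha,u_\alpha,p_\alpha)$ of $(\mathbf P_\alpha)$ it gives

$$\|y_\alpha-y^*\|+\|u_\alpha-u^*\|_{-3}\lesssim\alpha^{1/2},\qquad\|p_\alpha-p^*\|\lesssim\alpha^{1/6}.\tag{4.7}$$

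If $u^*\in H^s$, we also get $\|u_\alpha-u^*\|\lesssim\alpha^{s/6}\|u^*\|_s$. For $\alpha=0$, estimate (4.6) is Lipschitz stability of the control in $H^{-3}$ with respect to the target.

### 4.4. Strong convergence of the solenoidal part

For the Stokes system, the part of the control that moves the fluid converges at an algebraic rate without any assumption on $u^*$.

**Theorem 4.7.** *There is $\vartheta\in(0,1/50)$, depending only on $d$, such that for $R=0$ and $y_d\in W^{3,6}(\Omega)^d$,*

$$\|\mathbb P(u_\alpha-u^*)\|+\|y_\alpha-y^*\|_{H^2(\Omega)}\lesssim\alpha^\vartheta\qquad\text{for all }\alpha\in(0,1].$$

We prepare the proof with two lemmas under these hypotheses. It suffices to consider small $\alpha$. Let $\sigma$ be the switching function of $(\mathbf P_\alpha)$, which is bounded in $W^{4,6}$ uniformly in $\alpha$. On $\omega:=\{|\sigma|>\beta/2\}$ define

$$w:=|\sigma|-\beta,\qquad\nu:=|u_\alpha|,\qquad n:=-\sigma/|\sigma|,\qquad P:=I-nn^\top,$$

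and let $Z:=\{0\le w\le\alpha u_b\}$. By (3.2), the function $\nu$ is Lipschitz, with $\alpha\nabla\nu=\nabla w$ a.e. on $Z$ and $\nabla\nu=0$ a.e. elsewhere. Constants denoted by $c_d$ depend only on $d$.

**Lemma 4.8.** *If $B_{2r}(x)\subset\omega$ and $\alpha^{1/5}\le r\le1$, then*

$$r^{6-d}\int_{B_r(x)}\big(|D^3w|^2+\alpha|P\nabla\nu|^2\big)\le c_d\,m(x,2r)^2,\tag{4.8}$$

*where $m(x,r):=\max\{\sup_{B_r(x)}|w|,\ \Lambda r^{9/2}\}$ and $\Lambda\ge2u_b$ depends only on the data.*

*Proof.* For distributions on $\omega$, write $f\equiv g$ if $f-g=F_0+\operatorname{div}F$ with $F_0$ and $F$ bounded in $L^6(\omega)$ uniformly in $\alpha$. This relation is preserved under multiplication by the components of $n$.

The operator $\mathcal C:=\Delta-\nabla\operatorname{div}$ annihilates gradients and equals $\Delta$ on solenoidal fields. The state and adjoint equations therefore give

$$\Delta^3\sigma=\mathcal Cu_\alpha+\mathcal C\Delta y_d\equiv\mathcal C(\nu n).$$

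By the chain rule, $\Delta^2w+n\cdot\Delta^2\sigma$ contains derivatives of $\sigma$ of order at most three, so it is bounded in $W^{1,6}(\omega)$. Since $n$ is bounded in $C^3$ and $\nu$ in $L^\infty$, the product rule yields

$$\Delta^3w\equiv-n\cdot\Delta^3\sigma\equiv-n\cdot\mathcal C(\nu n)\equiv-\operatorname{div}(P\nabla\nu).$$

Thus, for all $\psi\in H_0^3(B_{2r}(x))$,

$$\int D^3w:D^3\psi+\int P\nabla\nu\cdot\nabla\psi=\int(F_0\psi-F\cdot\nabla\psi).\tag{4.9}$$

Let $\eta\in C_c^\infty(B_{2r}(x))$ be a standard cutoff with $\eta=1$ on $B_r(x)$. Take $\psi:=\eta^6w$ and set $I_k:=r^{2k}\int_{B_{2r}(x)}\eta^{2k}|D^kw|^2$. Integration by parts gives

$$I_k\le c_d\,I_{k-1}^{1/2}\,(I_k+I_{k+1})^{1/2},\qquad k=1,2.$$

Hence $I_1+I_2\le tI_3+c(d,t)I_0$ for every $t>0$. By Leibniz' rule,

$$r^6\int D^3w:D^3\psi\ge I_3-c_d\,I_3^{1/2}(I_0+I_1+I_2)^{1/2}\ge\tfrac12I_3-c_dI_0.$$

Since $|w|\le\alpha u_b$ on $Z$, Young's inequality gives

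$$\int P\nabla\nu\cdot\nabla\psi\ge\frac\alpha2\int\eta^6|P\nabla\nu|^2-C\alpha r^{d-2}.$$

By Hölder's inequality, $r^6$ times the right-hand side of (4.9) is at most

$$Cr^{5+d/3}(I_0+I_1)^{1/2}\le\tfrac14I_3+c_dI_0+Cr^{9+d},$$

where we used $d\le3$. Since $\alpha r^4\le r^9$, the three estimates imply (4.8) for sufficiently large $\Lambda$. □

**Lemma 4.9.** *There are $\vartheta=\vartheta(d)\in(0,1/50)$, a dyadic number $\ell\in[\alpha^{1/5},2\alpha^{1/5})$ and a union $\mathcal B$ of dyadic cubes of side $\ell$ such that*

$$|\mathcal B|\lesssim\alpha^{2\vartheta},\qquad\|\operatorname{curl}u_\alpha\|_{L^2(\Omega\setminus\mathcal B)}\lesssim\alpha^{-11/50}.$$

*Proof.* Since $\sigma$ is uniformly Lipschitz, there is a dyadic $r_0\le1$, independent of $\alpha$, with $B_{r_0}(x)\subset\omega$ for all $x\in Z$. Let $r_j:=2^{-j}r_0$, and define $k$ by $r_k=\ell$. We call $r\in\{r_1,\dots,r_k\}$ a *doubling radius* of $x\in Z$ if

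$$m(x,r)>2^{-9/2}\,m(x,2r).$$

*Step 1: doubling radii produce holes in $Z$.* For such a radius, $\mu:=m(x,r)$ exceeds $\Lambda r^{9/2}\ge2\alpha u_b$. In particular, $\mu=\sup_{B_r(x)}|w|$. Lemma 4.8 and the embedding $H^3\subset C^1$ give $|\nabla w|\le c_d\mu/r$ on $B_r(x)$. So $|w|>\alpha u_b$ at all points of $B_r(x)$ within distance $r/(2c_d)$ of a maximum point of $|w|$.

Consequently, there is $\theta=\theta(d)>0$ such that $B_r(x)$ contains a ball of radius $\theta r$ on which

$$\theta r\le\operatorname{dist}(\cdot,Z)\le r.\tag{4.10}$$

*Step 2: few points have many doubling radii.* Let $\mathcal F$ be the family of dyadic cubes $Q$ whose side length is a doubling radius of some point of $Q\cap Z$. Step 1 assigns a ball $B_Q\subset3Q$ to each $Q\in\mathcal F$. By (4.10), these balls overlap at most $c_d$ times. Hence there is an integer $A=A(d)\ge1$ such that

$$\sum_{Q\in\mathcal F,\ Q\subset Q_0}|Q|\le A\,|Q_0|\qquad\text{for every dyadic cube }Q_0.\tag{4.11}$$

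Let $N:=\sum_{Q\in\mathcal F}\mathbf 1_Q$. For an integer $i\ge0$, the set $\{N>i\}$ is the disjoint union of those cubes of $\mathcal F$ that have exactly $i$ strict ancestors in $\mathcal F$. Applying (4.11) to each of them gives

$$|\{N>i+2A\}|\le\tfrac12\,|\{N>i\}|.$$

Thus $\mathcal B:=\{N>k/45\}$ satisfies $|\mathcal B|\lesssim2^{-k/(90A)}\lesssim\alpha^{2\vartheta}$ with $\vartheta:=1/(900A)$.

*Step 3: the estimate outside $\mathcal B$.* A point $x\in Z\setminus\mathcal B$ has at most $k/45$ doubling radii. Since $m(x,\cdot)$ is nondecreasing,

$$m(x,2\ell)\le2^{-\frac92(k-1-k/45)}\,m(x,r_0)\lesssim\ell^{22/5}.$$

Lemma 4.8 gives

$$\int_{B_\ell(x)}|P\nabla\nu|^2\lesssim\alpha^{-1}\ell^{d-6+44/5}\lesssim\ell^d\alpha^{-11/25}.$$

The set $Z\setminus\mathcal B$ is covered by $O(\ell^{-d})$ such balls. Finally, $|\operatorname{curl}(\nu n)|\le|P\nabla\nu|+C$, and $\nabla\nu$ vanishes a.e. outside $Z$. □

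*Proof of Theorem 4.7.* Let $\chi:=\min\{1,\operatorname{dist}(\cdot,\mathcal B)/\ell\}$. Then $|\nabla\chi|\le\alpha^{-1/5}$ and $|\{\chi\ne1\}|\le3^d|\mathcal B|$. Lemma 4.9 gives

$$\|\operatorname{curl}(\chi u_\alpha)\|\lesssim\alpha^{-11/50},\qquad\|\operatorname{curl}((1-\chi)u_\alpha)\|_{-1}\lesssim\alpha^\vartheta.$$

We decompose $u_{\alpha/2}$ in the same way and consider $v:=u_\alpha-u_{\alpha/2}$. This field is supported in a compact subset of $\Omega$ that does not depend on $\alpha$, and $\operatorname{curl}v=-\operatorname{curl}\Delta(y_\alpha-y_{\alpha/2})$ in $\Omega$. Hence (4.7) implies $\|\operatorname{curl}v\|_{-3}\lesssim\alpha^{1/2}$.

We use this bound for frequencies below $\alpha^{-6/25}$ and the decompositions for the remaining frequencies. The result is

$$\|\operatorname{curl}v\|_{-1}\lesssim\alpha^{-12/25+1/2}+\alpha^{6/25-11/50}+\alpha^\vartheta\lesssim\alpha^\vartheta.$$

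Summing over $\alpha,\alpha/2,\alpha/4,\dots$ gives $\|\operatorname{curl}(u_\alpha-u^*)\|_{-1}\lesssim\alpha^\vartheta$. By Plancherel's theorem, $\|\mathbb Pf\|\lesssim\|\operatorname{curl}f\|_{-1}+\|f\|_{-3}$ for all $f\in L^2(\mathbb R^d)^d$. Together with (4.7), this proves the bound for the control. The bound for the velocity follows from (2.2), because $f-\mathbb Pf$ is a gradient. □

## 5. Discretization

In this section we assume that every control with $|u|\le u_b$ has a unique velocity $S(u)$. This is true if $Ru_b$ is small.

Partition $\Omega$ into cells of diameter at most $h$ and volume at least $c_0h^d$, and let $\Pi_h$ denote averaging over the cells. Let $S_h$ be any continuous approximation of $S$ with second-order accuracy,

$$\sup_{|u|\le u_b}\|S_h(u)-S(u)\|\lesssim h^2.\tag{5.1}$$

We denote by $u_h^\alpha$ a minimizer of $J_\alpha(S_h(u),u)$ over the cellwise constant controls with $|u|\le u_b$.

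**Theorem 5.1.** *Let Assumption 4.4 hold, let $u^*\in H^s$ with $s\in[0,3]$, and let $h$ be small. For all $\alpha\in[0,1]$,*

$$\|S_h(u_h^\alpha)-y^*\|+\|u_h^\alpha-u^*\|_{-3}+\sqrt\alpha\,\|u_h^\alpha-u^*\|\lesssim h+\alpha^{(3+s)/6}\|u^*\|_s.$$

*If $R=0$, $y_d\in W^{3,6}$ and $\alpha=h$, then also $\|\mathbb P(u_h^\alpha-u^*)\|\lesssim h^\vartheta$.*

*Proof.* Averaging preserves the control bound and increases neither control cost. We have $\|\Pi_hu^*-u^*\|_{-1}\lesssim h$, so nonsingularity gives $\|S(\Pi_hu^*)-y^*\|\lesssim h$.

By the minimum principle,

$$k(x,x'):=-(\sigma^*(x)-\sigma^*(x'))\cdot(u^*(x)-u^*(x'))\ge0\quad\text{a.e. in }\mathbb R^d\times\mathbb R^d.$$

Summing over the cells $G$ and then enlarging the domain of integration, we obtain

$$
\begin{aligned}
\mathcal D(\Pi_hu^*)&\le(\sigma^*,\Pi_hu^*-u^*)=\sum_G\frac1{2|G|}\iint_{G\times G}k\\
&\lesssim h^{-d}\int_{|\xi|\le h}\int u^*(x)\cdot\big(\sigma^*(x+\xi)-2\sigma^*(x)+\sigma^*(x-\xi)\big)\,dx\,d\xi\lesssim h^2.
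\end{aligned}
$$

The last step uses that $u^*$ has compact support in $\Omega$. By (3.3), (5.1) and discrete optimality,

$$J_\alpha(S(u_h^\alpha),u_h^\alpha)\le J_\alpha(y^*,u^*)+Ch^2.$$

Now Theorem 4.6 and (5.1) give the first claim.

For $R=0$, the same comparison applies with $u_\alpha$ and its switching function in place of $u^*$ and $\sigma^*$. Strong convexity then yields $\alpha\|u_h^\alpha-u_\alpha\|^2\lesssim h^2$. The second claim follows from Theorem 4.7. □

## 6. The evolutionary problem

Let $\Omega_T:=(0,T)\times\Omega$. We add $\partial_ty$ to the left-hand side of the state equation, prescribe $y(0)=y_0\in V\cap W^{2,12}$, and integrate the objective over $\Omega_T$. A pair is feasible if $|u|\le u_b$ and $y$ is a Leray–Hopf solution. Strong solutions are taken in

$$\mathcal W:=L^{12}(0,T;V\cap W^{2,12})\cap W^{1,12}(0,T;L^{12}),$$

which embeds compactly into $C([0,T];C^{1,1/2}(\bar\Omega))$.

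We use two classical facts. First, the Stokes system with bounded lower-order coefficients is well posed in $\mathcal W$ for forces in $L^{12}(\Omega_T)$ and initial values that are traces of elements of $\mathcal W$ [19]. Second, a solution in $\mathcal W$ is the only Leray–Hopf solution for its data ([18], Thm. V.1.5.1).

In this section, $\|\cdot\|_s$ is the parabolic Sobolev norm of the zero extension,

$$\|v\|_s^2:=\int_{\mathbb R^{1+d}}(1+|\tau|+|\xi|^2)^s\,|\hat v(\tau,\xi)|^2\,d\tau\,d\xi.$$

**Theorem 6.1.** *Let $y_d\in\mathcal W$, and let $(y^*,u^*)$ solve the evolutionary problem with $\alpha=0$. Assume that $y^*\in\mathcal W$ and that $\mathcal E\ge\gamma\|y-y^*\|^2$ for some $\gamma>0$ and all feasible pairs. Then*

$$\|y-y^*\|^2+\|u-u^*\|_{-3}^2\lesssim J_0(y,u)-J_0(y^*,u^*)$$

*for all feasible pairs. In particular, $u^*$ is unique. If $\|u^*\|_s<\infty$ with $s\in[0,3]$, then (4.5) implies (4.6) without the pressure term.*

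Both assumptions on $y^*$ hold automatically for $R=0$. The first also holds for $d=2$, see ([8], Thm. 3.2).

*Proof.* *Step 1: the switching function.* The implicit function theorem in $\mathcal W$ gives the minimum principle. Here $\sigma\in\mathcal W$ solves (3.1) at $y^*$ with the additional term $-\partial_t\sigma$ and with $\sigma(T)=0$.

The problem obtained by differentiating in time has the right-hand side

$$\partial_t(y^*-y_d)+R\,(D\sigma+D\sigma^\top)\,\partial_ty^*\in L^{12}(\Omega_T)$$

and the terminal value $(y_d-y^*)(T)$. It therefore has a solution in $\mathcal W$. Integration in time and uniqueness identify this solution with $\partial_t\sigma$. Applying the Hölder version of (2.2) twice at each time, we get

$$\sigma\in C([0,T];C^3(\bar\Omega))\cap C^1([0,T];C^1(\bar\Omega)).\tag{6.1}$$

Thus $\sigma$ is an admissible test function for Leray–Hopf solutions, and (3.3) holds on $\Omega_T$.

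*Step 2: nearby velocities are bounded.* Let $(y_j,u_j)$ be feasible with $y_j\to y^*$ in $L^2(\Omega_T)$. By the weak formulation, every weak limit point of $u_j-u^*$ annihilates solenoidal test fields. Hence the Stokes solutions $w_j$ with forces $u_j-u^*$ and zero initial value tend to zero weakly in $\mathcal W$ and strongly in $C([0,T];C^1)$.

We apply the implicit function theorem with $w_j$ as a parameter in the latter space. For large $j$, it provides a solution $y^*+w_j+e_j$ for the control $u_j$, where $e_j\to0$ in $\mathcal W$. This solution equals $y_j$. So there is $\rho>0$ such that the feasible velocities with $\|y-y^*\|\le\rho$ lie in $\mathcal W$ and are uniformly bounded in $L^\infty(\Omega_T)$. For all other feasible pairs, (4.3) is trivial.

*Step 3: the test field.* Let $\mathcal X:=L^2(0,T;H^3)\cap H^1(0,T;H^1)$. Every $\varphi$ on $\mathbb R^{1+d}$ satisfies $\|\varphi\|_{\mathcal X}\lesssim\|\varphi\|_3$. By (6.1), the function $g:=\sigma\cdot\varphi$ obeys the same bound, and $g(T)=0$.

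Cover $[0,T]$ by finitely many relatively open intervals on each of which one set of cutoffs and matrices works in Step 2 of the proof of Proposition 4.2. Use (4.2) at each time and glue with a partition of unity in $t$. By (6.1), the flow maps are bounded in $L^\infty(0,T;C^3)\cap W^{1,\infty}(0,T;C^1)$, so composition with them is bounded on $\mathcal X$. We obtain a solenoidal field $\zeta$, vanishing near $\partial\Omega$, with

$$\sigma\cdot\zeta=g\ \text{ where }||\sigma|-\beta|\le\varepsilon,\qquad\zeta(T)=0,\qquad\|\zeta\|_{L^2(0,T;H^2)}+\|\partial_t\zeta\|\lesssim\|\varphi\|_3.$$

Identity (4.4) now has the additional term $-(z,\partial_t\zeta)$. By Step 2, the proof of Lemma 4.3 gives (4.3). The velocity and control estimates in Theorems 4.5 and 4.6 use only (2.1), (3.3), (4.3) and the growth in the velocity, so they carry over. □

## 7. Examples

We return to the stationary problem with $R=0$. Let $\mathcal K$ be the closed Euclidean ball of radius $\beta$ or the cube $[-\beta,\beta]^d$, and let $a\in\partial\mathcal K$. There is a solenoidal $\sigma\in C_c^\infty(\Omega)^d$ with values in $\mathcal K$ that equals $-a$ on a ball $B$.

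To construct it, take the rotated gradient of $(1-\max\{|x_1|,|x_2|\})_+$, multiplied by $\mathbf 1_{\{|x_3|<1\}}$ if $d=3$. This solenoidal field has the values $0,\pm e_1,\pm e_2$. Push it forward by an invertible linear map that sends $e_1$ to $a$ and $e_2$ into $\mathcal K$. Then shrink and translate its support, and mollify.

By convexity, every control $u$ that satisfies the minimum principle for this $\sigma$ is optimal for the target $y_d:=S(u)+\Delta\sigma$. Fix $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$ and $\chi=1$ on a smaller ball $B'$.

**Example 7.1.** Use the coordinate-wise cost $\beta\sum_i|u_i|$ and the bounds $|u_i|\le u_b$. Let $\mathcal K$ be the cube and $a:=\beta(1,\dots,1)$. All controls

$$\tfrac12u_b\,\chi\,(1,\dots,1)+\nabla q,\qquad q\in C_c^\infty(B'),\quad|\nabla q|\le u_b/2,$$

satisfy the minimum principle and have the same velocity. They are therefore optimal for the same smooth target. Neither the control nor the pressure is unique.

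For the Euclidean cost, the construction shows that our estimates cannot be improved in general.

**Proposition 7.2.** *Let $R=0$. There is a bounded set $\mathcal Y\subset W^{3,6}(\Omega)^d$ of targets with the following properties.*

1. *For a smooth target in $\mathcal Y$, Theorem 4.5 fails if $\|\cdot\|_{-3}$ is replaced by $\|\cdot\|_{-t}$ with any $t<3$.*
2. *For every $s\in[0,3]$ and $\alpha\in(0,1]$, some target in $\mathcal Y$ gives $\|u^*\|_s\lesssim1$ and $\|u_\alpha-u^*\|\gtrsim\alpha^{s/6}$.*
3. *For every $\alpha\in(0,1]$, some target in $\mathcal Y$ gives $\|p_\alpha-p^*\|\gtrsim\alpha^{1/6}$.*
4. *For some target in $\mathcal Y$, the estimate $\|u_\alpha-u^*\|=O(\alpha^t)$ fails for every $t>0$.*

*Proof.* Let $\mathcal K$ be the ball and $a:=\beta e_1$. For measurable $f:\mathbb R\to[-1,1]$, the control

$$u[f]:=\tfrac12u_b\,\chi(x)\,(1+f(x_1))\,e_1$$

is optimal for the target $S(u[f])+\Delta\sigma$. If $F'=f$, then

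$$\chi fe_1=\nabla(\chi F)-F\nabla\chi.\tag{7.1}$$

Since $F$ is Lipschitz, (2.2) shows that these targets form a bounded set $\mathcal Y\subset W^{3,6}$.

Put $\xi_N:=\chi\sin(Nx_1)$. For large $N$, the norm $\|\xi_N\|_t$ is comparable to $N^t$. By duality, (2.2) gives $\|S(v)\|\lesssim\|v\|_{-2}$. Together with (7.1), this yields

$$\|S(\xi_Ne_1)\|\lesssim N^{-3},\qquad\|S(\xi_Ne_1)\|_{H^2}\lesssim N^{-1}.\tag{7.2}$$

(1) Take $u^*:=u[0]$ and $u:=u[\sin(N\cdot)]$. Then $\mathcal D(u)=0$, so $\mathcal E\lesssim N^{-6}$, whereas $\|u-u^*\|_{-t}^2\gtrsim N^{-2t}$.

(2) Let $u^\pm:=u[\pm N^{-s}\sin(N\cdot)]$ with $N:=\lambda\alpha^{-1/6}$. These controls are bounded in $H^s$, and $u^+-u^-=u_bN^{-s}\xi_Ne_1$. Denote their targets by $y_d^\pm$. Adding the optimality conditions of the two regularized problems and using (7.2), we get

$$\|u_\alpha^+-u_\alpha^-\|\le\alpha^{-1/2}\,\|y_d^+-y_d^-\|\lesssim\lambda^{-3}N^{-s}.$$

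For a sufficiently large fixed $\lambda$, one of the errors $\|u_\alpha^\pm-u^\pm\|$ is therefore at least $cN^{-s}$.

(3) Take $s=0$ in (2). By (2.2), we have $|(p_\alpha^+-p_\alpha^-,\partial_1\xi_N)|\lesssim\lambda^{-3}$. On the other hand, the state equation and (7.2) give

$$|(p^+-p^-,\partial_1\xi_N)|\ge u_b\|\xi_N\|^2-C/N\gtrsim1.$$

Since $\|\partial_1\xi_N\|\lesssim N$, one of the two pressure errors is at least $c/N$ when $\lambda$ is large.

(4) Take $f:=\frac12\sum_{j\ge1}j^{-2}\sin(2^j\cdot)$. For large $j$, the $L^2$-norm of the Fourier transform of $u[f]$ on the unit ball around $2^je_1$ is at least $cj^{-2}$. Hence $u[f]$ belongs to no $H^s$ with $s>0$. By (3.2), we have $\|u_\alpha\|_1\lesssim1/\alpha$. An algebraic rate would thus imply $u[f]\in H^s$ for some $s>0$ by interpolation, which is a contradiction. □

## 8. Conclusions and outlook

For incompressible flows, the Euclidean sparsity term does more than remove the dependence on coordinates. At a nonsingular optimal velocity it selects a unique force, and Lemma 4.3 makes this selection quantitative for targets in $W^{2,6}$. This leads to error estimates in the presence of singular sets, where the coordinate-wise problem may not even have a unique solution.

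Several questions remain open. We do not know whether a target in $C^\infty$ forces $u^*\in H^s$ for some $s>0$. By Proposition 7.2, a target in $W^{3,6}$ does not. Theorem 4.7 is proved only for the stationary Stokes system, and we do not claim that its exponent or the mesh rates in Theorem 5.1 are optimal. We have also not obtained an $L^2$-estimate for the pressure in the evolutionary problem.
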